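\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\States}{\mathcal{S}}
\newcommand{\Actions}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ivec}{\mathbf{i}}
\newcommand{\Pg}{\mathrm{P}_{\!\gamma}}
\newcommand{\Pmat}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pis}{\pi^{*}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\conv}{\mathrm{conv}}

\title{A Global Off-policy Policy Gradient Theorem\\ Using Random Emphatic Weightings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Emphatic weightings give the exact gradient of the off-policy objective, but under function approximation that gradient can lead to a poor local optimum. Efficient methods with global guarantees have required a policy class that is matched to the environment, and with state aliasing alone the general problem is NP-hard. In this work, we show that a bound $C$ on the transition densities can replace every such requirement on the class. We prove a global counterpart of the off-policy policy gradient theorem. It states that a semi-gradient which slightly de-emphasizes high-value states points towards any sufficiently better policy, provided its state weighting is close to that policy's emphatic weighting. Such a weighting can be guessed from behaviour data. The resulting algorithm, Actor-Critic with Random Emphasis (ACRE), uses a simulator and a supervised learner for the class. For horizon $H$ and constant coverage by the behaviour, it comes within $\eps$ of the best policy in the class after $2^{O(CH/\eps^2)}$ runs of polynomial length. The number of runs is independent of the numbers of states and parameters, and is polynomial in $H/\eps$ when the transitions have fixed rank. Under the randomized Gap Exponential Time Hypothesis, no algorithm improves the exponent $CH/\eps^2$ by more than a constant factor, even for state aliasing with two actions.
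\end{abstract}

\section{Introduction}

An off-policy learner improves a target policy using experience that another policy has generated. In any large problem the target policy is confined to a restricted class. The simplest restriction is state aliasing, where states that share a feature vector must share an action distribution. The states then compete for the parameters, and the weight given to each state in the update decides which policy is learned.

Off-policy actor-critic methods first settled this competition with the state distribution of the behaviour \citep{degris2012,silver2014}. \citet{imani2018} showed that the resulting semi-gradient can move away from the best aliased policy. They proved that the true gradient weights states by the emphatic weighting of \citet{sutton2016}, and their algorithm, ACE, reaches the optimum on their counterexample. Later work estimates the weighting with a second critic \citep{zhang2020,graves2023}. The guarantees in this line of work are local, and leave open how to reach the \emph{best} policy in the class.

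That goal is out of reach in general, since finding the best aliased policy is NP-hard \citep{littman1994,vlassis2012}. Positive results have come in three forms. The first assumes that the class fits the environment, through closure under policy improvement, small approximation error or gradient domination \citep{kakade2002,scherrer2014,agarwal2021,russo2023,bhandari2024,sherman2025}. The second assumes that the learner is handed the state distribution of a good policy \citep{bagnell2003,ross2014}. The third assumes neither, but bounds only the number of samples and leaves the optimization to a search over the class \citep{kearns1999,sekhari2021,jia2023,krishnamurthy2025}. Such a search takes time exponential in the number of parameters.

In this work, we determine the computational cost of global policy optimization when the only structure is a bound $C$ on the transition densities. With horizon $H$, accuracy $\eps$ and constant coverage, the cost under state aliasing is
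\[
2^{\Theta(CH/\eps^2)}
\]
times a polynomial, where the lower bound assumes randomized Gap-ETH. The upper bound extends to any policy class that has a supervised learner, and it becomes polynomial when the transitions have fixed rank. To our knowledge, these are the first approximation schemes for best-in-class policy search that neither search the class, nor restrict how it fits the environment, nor receive a good policy's state distribution.

The method restarts the state weighting instead of the parameters. The useful weighting is the emphatic weighting of the best policy, and we guess it from a small sample, as in the exhaustive sampling of \citet{arora1999} for dense combinatorial problems. The guess is inexact, and existing guarantees for an inexact weighting would put $H^2$ in the exponent. Our main tool is a theorem showing that a small value-dependent tilt makes the update much less sensitive to this error.

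\section{Problem Formulation}

We use the setting of \citet{imani2018}. A Markov decision process (MDP) has finite sets of states $\States$ and actions $\Actions$, transition probabilities $\mathrm{P}(s,a,s')$, expected rewards $r(s,a)$ and a transition-based discount $\gamma(s,a,s')\in[0,1]$. We write
\[
\Pg(s,a,s')=\mathrm{P}(s,a,s')\gamma(s,a,s'),\qquad
\Pmat_\pi(s,s')=\sum_a\pi(s,a)\Pg(s,a,s').
\]
The values of a policy $\pi$ satisfy $q_\pi(s,a)=r(s,a)+\sum_{s'}\Pg(s,a,s')v_\pi(s')$ and $v_\pi(s)=\sum_a\pi(s,a)q_\pi(s,a)$. The behaviour policy $\mu$ has stationary distribution $d_\mu$. An interest function $i\ge0$ defines $\ivec(s)=d_\mu(s)i(s)$, which we scale to sum to one. The objective and the emphatic weighting are
\[
J_\mu(\pi)=\sum_s\ivec(s)v_\pi(s),\qquad m_\pi^\top=\ivec^\top(\mathbf{I}-\Pmat_\pi)^{-1}.
\]

Throughout, rewards are non-negative and every return lies in $[0,1]$. The horizon $H\ge1$ bounds the expected discounted length of an excursion, so that $\sum_{t\ge0}\Pmat_\pi^t\one\le H\one$ for every $\pi$. In particular, $\sum_sm_\pi(s)\le H$. A constant discount fits this description with $H=1/(1-\gamma)$ and rewards in $[0,1-\gamma]$.

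The policy class $\Pi$ is arbitrary. Its convex hull $\conv(\Pi)$ consists of the state-by-state mixtures $\sum_j\lambda_j\pi_j(s,a)$ of members of $\Pi$. The goal is a policy in $\conv(\Pi)$ whose objective is at least $J_\mu(\pis)-\eps$, where $\pis\in\conv(\Pi)$ is an unknown comparator, such as the best one. Under state aliasing, $\Pi$ is the set of deterministic maps from features to actions, and $\conv(\Pi)$ is the set of all stochastic aliased policies.

\begin{assumption}[Bounded density]\label{as:density}
There are $C\ge1$ and a distribution $\nu$ on $\States$ with $\Pg(s,a,s')\le C\nu(s')$ for all $s,a,s'$.
\end{assumption}

\begin{assumption}[Coverage of the comparator]\label{as:cover}
With $d(s,a)=d_\mu(s)\mu(s,a)$, there is $\kappa\ge1$ such that $m_{\pis}(s)\pis(s,a)\le\kappa H\,d(s,a)$ for all $s,a$.
\end{assumption}

The learner does not need to know $\nu$. Assumption~\ref{as:density} is also called pushforward concentrability or coverability \citep{xie2021,amortila2024}, and \citet{rust1997} used smooth, bounded densities to plan over unrestricted policies. It is the finite analogue of having a continuous density on a compact state space, which is assumed in the deterministic theorem of \citet{imani2018}.

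If the matrix $\Pg$, with rows indexed by $(s,a)$, has rank $k\ge1$, then Assumption~\ref{as:density} holds with $C=k$. To see this, choose $k$ rows that span the largest volume \citep{awerbuch2008}. By Cramer's rule every row is a combination of these with coefficients in $[-1,1]$. It is therefore bounded entrywise by their sum, whose total mass is at most $k$.

\section{Global Off-Policy Policy Gradient Theorem using Tilted Weightings}

The true gradient and the semi-gradient both have the form $\sum_sw(s)\sum_a\frac{\partial\pi(s,a)}{\partial\boldsymbol\theta}q_\pi(s,a)$, with $w=m_\pi$ and $w=\ivec$ respectively. In this section we hold $w$ fixed and multiply it by $1-\eta v_\pi(s)$, for a small \emph{tilt} $\eta$. States in which the current policy already does well then count slightly less. We absorb the factor into the action values, and measure the update along the direction from $\pi$ to $\pis$:
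\[
g_\pi(s,a)=\big(1-\eta v_\pi(s)\big)q_\pi(s,a),\qquad
D_w(\pi,\pis)=\sum_sw(s)\sum_a\big(\pis(s,a)-\pi(s,a)\big)g_\pi(s,a).
\]
Weightings are compared by the Hellinger distance $h(w,w')=\big(\sum_s(\sqrt{w(s)}-\sqrt{w'(s)})^2\big)^{1/2}$, without normalizing them.

\begin{theorem}[Global Off-policy Policy Gradient Theorem]\label{thm:global}
For all policies $\pi$ and $\pis$, every weighting $w:\States\to[0,\infty)$ and every $\eta\in(0,1]$,
\begin{equation}\label{eq:global}
J_\mu(\pis)-J_\mu(\pi)\le D_w(\pi,\pis)+\eta+\frac{3\,h(w,m_{\pis})^2}{\eta}.
\end{equation}
\end{theorem}

\begin{proof}
Abbreviate $m=m_{\pis}$, $\Pmat=\Pmat_{\pis}$, $v=v_\pi$, $h=h(w,m)$ and $\bar r(s)=\sum_a\pis(s,a)r(s,a)$. Products of vectors are taken entrywise. Let
\[
u(s)=\sum_a\pis(s,a)q_\pi(s,a)=\bar r(s)+(\Pmat v)(s),\qquad A=u-v,\qquad V=m^\top A^2 .
\]
Then $u$ and $v$ take values in $[0,1]$, and $D_w(\pi,\pis)=w^\top\big((1-\eta v)A\big)$. The definition of $m$ gives
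\begin{equation}\label{eq:flow}
m^\top\bar r=J_\mu(\pis),\qquad m^\top(f-\Pmat f)=\ivec^\top f\quad\text{for every } f .
\end{equation}
Taking $f=v$ yields $m^\top A=J_\mu(\pis)-J_\mu(\pi)$.

We next compute what the tilt adds. The rows of $\Pmat$ sum to at most one, so $(\Pmat v)^2\le\Pmat(v^2)$. Also $\bar r+2\Pmat v\le2u\le2$. Hence
\[
u^2=(\Pmat v)^2+\bar r\,(\bar r+2\Pmat v)\le\Pmat(v^2)+2\bar r .
\]
Taking $f=v^2$ in \eqref{eq:flow}, we get $m^\top(u^2-v^2)\le2J_\mu(\pis)-\ivec^\top v^2\le2$. Since $-2vA=A^2-(u^2-v^2)$, it follows that $-m^\top(vA)\ge V/2-1$, and so
\begin{equation}\label{eq:gain}
D_m(\pi,\pis)\ge J_\mu(\pis)-J_\mu(\pi)+\frac{\eta V}{2}-\eta .
\end{equation}

Finally we replace $m$ by $w$. With $e=\sqrt w-\sqrt m$ we have $w-m=2e\sqrt m+e^2$. Because $|(1-\eta v)A|\le|A|\le1$, the Cauchy--Schwarz inequality gives
\[
|D_w(\pi,\pis)-D_m(\pi,\pis)|\le2h\sqrt V+h^2\le\frac{\eta V}{2}+\frac{2h^2}{\eta}+h^2 .
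\]
The term $\eta V/2$ cancels against \eqref{eq:gain}, and $h^2\le h^2/\eta$.
\end{proof}

Call $\pi\in\conv(\Pi)$ \emph{stationary} if $D_w(\pi,\pi')\le0$ for every $\pi'\in\conv(\Pi)$. Theorem~\ref{thm:global} says that if $w$ is close to the emphatic weighting of the best policy, then every stationary policy is nearly the best. No property of $\Pi$ is involved.

For $\eta=0$, the identity $m^\top A=J_\mu(\pis)-J_\mu(\pi)$ is the performance difference lemma \citep{kakade2002}. It gives \eqref{eq:global} with the error term $\|w-m_{\pis}\|_1$, which is the type of guarantee obtained by \citet{bagnell2003} and \citet{ross2014}. For weightings of mass $H$, that error can be of order $\sqrt H\,h$. With $\eta$ of order $h$, the error in \eqref{eq:global} is of order $h$. The improvement comes from the term $\eta V/2$ in \eqref{eq:gain}, which grows exactly when large advantages make the update sensitive to the weighting.\footnote{The inequality behind this term is related to the positive definiteness that stabilizes emphatic TD \citep{sutton2016}, and to total variance arguments \citep{azar2013}. Those arguments concern a policy's own values. Here the values of $\pi$ are followed along trajectories of $\pis$, so $V$ can be of order $H$, and the tilt is what pays for it.} Section~\ref{sec:tilt} shows that the untilted update does not have this property.

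\section{Actor-Critic with Random Emphasis}

Theorem~\ref{thm:global} asks for the emphatic weighting of a policy that we do not know. In this section we guess it. An emphatic weighting is $\ivec$ plus a non-negative combination of rows of $\Pg$, so we draw a few rows from the behaviour and combine them at random.

Fix integers $K$ and $N$. Draw \emph{anchors} $z_j=(s_j,a_j)$, for $j=1,\dots,K$, independently from $d$. Independently draw \emph{counts} $(n_1,\dots,n_K)$ uniformly from the non-negative integer vectors with sum at most $N$. Set
\begin{equation}\label{eq:weighting}
w(s')=\ivec(s')+\frac HN\sum_{j=1}^Kn_j\,\Pg(z_j,s').
\end{equation}
This construction uses no importance sampling ratios, and it does not depend on the rewards or on $\Pi$. Given $\eps\in(0,1]$, call $w$ \emph{accurate} if $h(w,m_{\pis})^2\le\eps^2/48$. For an accurate $w$ and $\eta=\eps/4$, Theorem~\ref{thm:global} gives
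\begin{equation}\label{eq:accurate}
J_\mu(\pis)-J_\mu(\pi)\le D_w(\pi,\pis)+\eps/2\qquad\text{for every policy }\pi .
\end{equation}

\begin{theorem}[Random Emphatic Weightings]\label{thm:random}
Let Assumptions~\ref{as:density} and~\ref{as:cover} hold, and let $N=\lceil288\,CH/\eps^2\rceil$. The weighting \eqref{eq:weighting} is accurate with probability at least $p$, where
\begin{enumerate}
\item[(a)] $p=\frac12(8\kappa)^{-N}$ if $K=N$;
\item[(b)] $p=\frac12(4\kappa N^2)^{-k}$ if $\Pg$ has rank at most $k$ and $K=C=k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $m=m_{\pis}$ and $x(s,a)=m(s)\pis(s,a)$. The total mass $|x|$ lies in $[1,H]$, and $m=\ivec+\sum_zx(z)\Pg(z,\cdot)$. We first sample from $x$, following Maurey's argument \citep{pisier1981}, and then change the measure to $d$.

Draw $N$ independent pairs $(Z_j,B_j)$ as follows. With probability $|x|/H$, let $B_j=1$ and $Z_j\sim x/|x|$. Otherwise let $B_j=0$ and $Z_j\sim d$. The law $\tilde d$ of $Z_j$ satisfies $\tilde d\le x/H+d\le2\kappa d$. Put
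\[
W=\ivec+\frac HN\sum_{j=1}^NB_j\Pg(Z_j,\cdot).
\]
Then $\E[W]=m$, and Assumption~\ref{as:density} gives
\[
\mathrm{Var}\,W(s')\le\frac HN\sum_zx(z)\Pg(z,s')^2\le\frac{CH}{N}\,\nu(s')\,m(s').
\]
Where $m(s')=0$, also $W(s')=0$ almost surely. Elsewhere $(\sqrt W-\sqrt m)^2\le(W-m)^2/m$. Summing over $s'$ gives $\E[h(W,m)^2]\le CH/N$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\Pr\big(h(W,m)^2\le2CH/N\big)\ge1/2 .
\end{equation}

Call a $K$-tuple of anchors \emph{good} if some choice of counts makes \eqref{eq:weighting} accurate. There are $\binom{N+K}{K}$ choices of counts, so
\begin{equation}\label{eq:change}
\Pr(w\text{ is accurate})\ge\binom{N+K}{K}^{-1}(2\kappa)^{-K}\;\tilde d^{\otimes K}(\text{good tuples}).
\end{equation}

(a) On the event in \eqref{eq:markov}, the tuple $(Z_1,\dots,Z_N)$ is good, with counts $B_j$. The claim follows from \eqref{eq:change} and $\binom{2N}{N}\le4^N$.

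(b) On the same event, minimize $\sum_jc_j$ over $c\in[0,\infty)^N$ subject to $\sum_jc_j\Pg(Z_j,\cdot)=W-\ivec$. The minimum is at most $H$. The constraints have rank at most $k$, so a basic optimal solution has at most $k$ non-zero entries. Round these down to multiples of $H/N$. The result is a weighting $W'$ of the form \eqref{eq:weighting} that uses only $k$ of the anchors. It satisfies $h(W',W)^2\le\|W'-W\|_1\le kH/N$, and therefore
\[
h(W',m)^2\le(1+\sqrt2)^2\,kH/N\le6kH/N\le\eps^2/48 .
\]
With probability at least $1/2$, then, one of the $\binom Nk$ subtuples of size $k$ is good. Each has law $\tilde d^{\otimes k}$, so $\tilde d^{\otimes k}(\text{good tuples})\ge N^{-k}/2$. The claim follows from \eqref{eq:change} and $\binom{N+k}{k}\le(2N)^k$.
\end{proof}

Actor-Critic with Random Emphasis (ACRE) repeatedly draws a weighting, runs an actor on the tilted action values with that weighting held fixed, and keeps the best policy it has seen. By \eqref{eq:accurate}, the actor only has to make the average of $D_w(\pi_t,\pis)$ over its iterates small. That is the guarantee of a no-regret learner, as in \citet{ross2014}, and the iterates need not converge. Our actor touches $\Pi$ only through supervised learning.

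\begin{assumption}[Access]\label{as:access}
The learner can draw independent samples from $d$ and from $\ivec$, and can restart a simulator from any state it has seen. It also has a cost-sensitive classifier for $\Pi$. Given $n_\Pi\cdot\poly(1/\zeta,\log(1/\delta))$ independent examples $(s,y)$ from any distribution on $\States\times[-1,1]^{\Actions}$, the classifier returns a policy in $\Pi$ that, with probability at least $1-\delta$, maximizes $\E\sum_ay(a)\pi(s,a)$ over $\Pi$ to within $\zeta$.
\end{assumption}

For a finite class, empirical risk minimization is such a classifier with $n_\Pi=1+\log|\Pi|$. Some access of this kind is unavoidable, because for $H=1$ policy search is itself cost-sensitive classification.

\begin{theorem}[Global Optimality of ACRE]\label{thm:acre}
Let Assumptions~\ref{as:density}--\ref{as:access} hold for some $\pis\in\conv(\Pi)$. Let $p$ be as in either part of Theorem~\ref{thm:random}, and let $L=\lceil p^{-1}\ln(2/\delta)\rceil$. With probability at least $1-\delta$, ACRE with $L$ runs returns $\hat\pi\in\conv(\Pi)$ with
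\[
J_\mu(\hat\pi)\ge J_\mu(\pis)-\eps .
\]
Each run uses $K$ behaviour samples, $\poly(H,|\Actions|,1/\eps)$ calls to the classifier, and $n_\Pi\cdot\poly(H,|\Actions|,1/\eps,\log(L/\delta))$ simulator steps.
\end{theorem}

Appendix~\ref{app:algorithm} contains the pseudo-code and the proof. The number of runs is $2^{O(CH\log(2\kappa)/\eps^2)}\log(2/\delta)$ in general and $(2\kappa kH/\eps)^{O(k)}\log(2/\delta)$ at rank $k$. In the second case the low-rank factorization is neither known nor learned. When the model is given, coverage is not needed.

\begin{corollary}[Approximation Scheme under Aliasing]\label{cor:alias}
Given an MDP that satisfies Assumption~\ref{as:density} and any aliasing of its states, an $\eps$-optimal stochastic aliased policy can be computed with probability at least $2/3$ in time
\[
(16C|\Actions|)^{N}\cdot\poly(\text{input size},H,1/\eps),\qquad N=\lceil288\,CH/\eps^2\rceil .
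\]
The first factor can be replaced by $(8\kappa)^N$ if an optimal aliased policy satisfies Assumption~\ref{as:cover}. It can be replaced by $(8k|\Actions|N^2)^k$, with $C=k$, if $\Pg$ has rank at most $k$.
\end{corollary}

\begin{proof}
With the model, values are computed exactly by solving linear systems, and classification is solved exactly by choosing the best action for each feature. So each run takes polynomial time. The proof of Theorem~\ref{thm:random} uses $d$ only through the inequality in Assumption~\ref{as:cover}. We may take $\nu(s')$ proportional to $\max_z\Pg(z,s')$. Every policy has $m_\pi\le\ivec+HC\nu$, so the inequality holds for $d(s,a)=(\ivec(s)+\nu(s))/(2|\Actions|)$ with $\kappa=2C|\Actions|$.
\end{proof}

\section{Counterexamples and a Lower Bound}

We now ask whether any part of this approach can be dropped. We show that restarting the true gradient is no substitute for restarting the weighting, that Theorem~\ref{thm:global} needs the tilt, and that the exponent is optimal.

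\subsection{The Drawback of Restarting the Parameters}

A common remedy for local optima is to run gradient ascent from many random initializations. With many parameters, these initializations can all induce nearly the same emphatic weighting, and then all the runs fail together.

\begin{proposition}\label{prop:restart}
For every $n$ there is an MDP with three actions, $2n$ features, $H=2$, rank $3$ and $\kappa=9$ under the uniform behaviour, in which the best aliased policy has $J_\mu=1$ and the following holds. Start a softmax actor, with one weight per feature and action, from independent and identically distributed weights. With probability at least $1-2e^{-2n/225}$, the exact gradient flow of $J_\mu$ has $J_\mu\le2/3$ at all times.
\end{proposition}

\begin{proof}
An episode starts uniformly in one of $n$ states, each with its own feature, and the interest is uniform on these states. Action $a\in\{1,2,3\}$ leads to a state $(j,a)$, with $j$ uniform in $\{1,\dots,n\}$. The three states with the same $j$ are aliased. A second action $a'$ ends the episode. The reward is $1$ if $a=a'=1$, it is $2/3$ if neither action is $1$, and it is $0$ otherwise. The discount is $1$ on the first step and $0$ on the second.

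Let $b_1$ and $b_2$ be the probabilities of action $1$, averaged over the features of the first and second step. Then
\[
J_\mu=b_1b_2+\tfrac23(1-b_1)(1-b_2),\qquad
\frac{\partial J_\mu}{\partial b_1}=\frac{5b_2-2}{3},\qquad
\frac{\partial J_\mu}{\partial b_2}=\frac{5b_1-2}{3}.
\]
The two averages depend on disjoint weights, so along the flow $\dot b_l=(\partial J_\mu/\partial b_l)\|\nabla b_l\|^2$. While both are below $2/5$ neither increases, so they stay below $2/5$, and there $J_\mu\le2/3$. Initially each is an average of $n$ independent variables in $[0,1]$ with mean $1/3$. Hoeffding's inequality completes the proof.
\end{proof}

The true gradient therefore needs $e^{\Omega(n)}$ restarts on these problems. The number of runs of ACRE does not depend on $n$.

\subsection{The Impact of the Tilt}\label{sec:tilt}

Without the tilt, a vanishing Hellinger error in the weighting can cost half of the return.

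\begin{proposition}\label{prop:tilt}
For every $H\ge2$ there is an MDP with two aliased states and a weighting $w$ with $h(w,m_{\pis})^2\le4/H$, where $\pis$ is optimal, such that for $\eta=0$ some stationary policy loses $1/2$. For $\eta=H^{-1/2}$, every stationary policy loses at most $13/\sqrt H$.
\end{proposition}

\begin{proof}
Take $\gamma=1-1/H$ and uniform $\ivec$. The action \emph{stay} keeps the state, and pays $1/H$ in the first state and $0$ in the second. The action \emph{jump} pays $1/H$ and moves to a uniformly random state. The policy $\pis$ that always jumps has $J_\mu=1$ and $m_{\pis}=(H/2,H/2)$. The policy $\pi$ that always stays has $v_\pi=(1,0)$ and $J_\mu=1/2$. Under $\pi$, the advantages of jumping are $-\gamma/2$ and $1/H+\gamma/2$.

Let $w=(H/2+1,H/2-1)$, so that $h^2\le\sum_s(w(s)-m_{\pis}(s))^2/m_{\pis}(s)=4/H$. For $\eta=0$ we get $D_w(\pi,\pis)=1/2-(\gamma+1/H)=-1/2$. The aliased policies form the segment from $\pi$ to $\pis$, so $\pi$ is stationary. The last claim is Theorem~\ref{thm:global}.
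\end{proof}

\subsection{Limits on Reducing the Number of Runs}

A more careful search might seem likely to beat random guessing. We show that it cannot improve the order of the exponent, under a standard strengthening of $\mathrm P\ne\mathrm{NP}$ \citep{dinur2016,manurangsi2017}.

\begin{assumption}[Randomized Gap-ETH]\label{as:eth}
There is $\xi_0>0$ such that no bounded-error randomized algorithm can distinguish, in time $2^{o(t)}$, satisfiable 3-CNF formulas with $t$ clauses from those in which every assignment violates at least $\xi_0t$ clauses.
\end{assumption}

\begin{theorem}[Optimality of the Exponent]\label{thm:lower}
Under Assumption~\ref{as:eth} there is $\eps_0>0$ for which the following holds. Let $C_n\ge3$ and $H_n\ge2$ be integers and $\eps_n\in(0,\eps_0]$ be rationals, computable in time $\poly(n)$, with $C_nH_n/\eps_n^2=\Theta(n)$. Consider explicitly given MDPs with two actions, density bound $C_n$, horizon $H_n$, and $\kappa=4$ for every policy under the uniform behaviour. No randomized algorithm finds an $\eps_n$-optimal aliased policy in all of them, with probability at least $2/3$, in time $2^{o(n)}\poly(\text{input size})$.
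\end{theorem}

The proof is in Appendix~\ref{app:lower}. On the same instances, Corollary~\ref{cor:alias} runs in time $2^{O(n)}\poly(\text{input size})$. The three sequences are arbitrary, so the bounds match whether the density, the horizon, the accuracy or any combination of them is growing.

\section{Conclusions and Future Work}

The emphatic weighting of the current policy gives the gradient. The emphatic weighting of the best policy gives a global guarantee, and with a small tilt a rough approximation of it is enough. Under bounded transition densities, such an approximation can be found by random guessing, at a cost that does not grow with the number of states or parameters. This reduces best-in-class policy search to supervised learning, with an exponent $CH/\eps^2$ that is optimal under randomized Gap-ETH, and in polynomial time at fixed rank.

These results describe computational complexity, and the number of runs in the general bound is far too large for direct use. ACRE also needs a model or a simulator that can return to logged states. Two questions remain: whether a single stream of behaviour can replace the simulator without a search over the class, and whether the tilt helps in practice when the weighting is learned.

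\appendix

\section{Proof of the Optimality of the Exponent}\label{app:lower}

We encode a maximum cut problem with $\Theta(CH/\eps^2)$ edges. The factor $H$ comes from making the informative transitions rare. The factor $1/\eps^2$ comes from mixing that many edges with random signs, which is a sparse form of the embedding of $\ell_2$ into $\ell_1$. Embeddings of this kind have been used to prove hardness for matrix norms \citep{bhattiprolu2019}.

\subsection{From Formulas to Cuts}

Assumption~\ref{as:eth} implies that, for some constant $\xi>0$, the following problem has no randomized algorithm with running time $2^{o(|E|)}$. Given a loopless multigraph with edge set $E$ and an integer $c$, decide whether some cut has at least $c$ edges or every cut has at most $c-\xi|E|$ edges.

We recall the textbook reduction \citep{papadimitriou1994}. Replace each clause $l_1\vee l_2\vee l_3$ by the not-all-equal constraints $(l_1,l_2,y)$ and $(\neg y,l_3,z)$, where $y$ is new and $z$ is shared by all clauses. Create a vertex for each literal and a triangle for each constraint, dropping any loops. For each occurrence of a variable, add two edges between its two literals. This gives $\Theta(t)$ edges, and a satisfying assignment gives a cut of $c=16t$ edges. Conversely, any cut can be made to separate all opposite literals without shrinking. It then defines an assignment in which $z$ is false, and it loses at least two edges for each violated clause.

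\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $\eps_0=\xi/32$. Given an instance of the cut problem, delete its isolated vertices. Choose $n=\Theta(|E|)$ with $C_nH_n/\eps_n^2\ge2^{14}|E|/\xi^2$, and drop the subscript $n$. Put
\[
\Delta=\min\big\{|E|,\ \lfloor(\xi/(32\eps))^2\rfloor\big\}\ge1,\qquad M=\lceil|E|/\eps^2\rceil .
\]
Independently for $j=1,\dots,M$, draw a uniformly random set $F_j$ of $\Delta$ edges. For each $e\in F_j$, draw an independent $\sigma_{je}\in\{-1,0,1\}$ with probabilities $\frac14,\frac12,\frac14$.

\emph{The MDP.} The actions are $\pm1$. There are $M$ \emph{waiting} states, each with its own feature. Episodes start in a uniformly random waiting state, and $\ivec$ is uniform on the waiting states. Each edge $e$ has four \emph{final} states $(e,u,\tau)$, where $u$ is an endpoint of $e$ and $\tau=\pm1$. The feature of $(e,u,\tau)$ is the vertex $u$. In this state, action $\tau$ pays $1$, action $-\tau$ pays $0$, and the episode ends with discount $0$. All other rewards are $0$ and all other discounts are $1$.

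Suppose that action $a$ is taken in waiting state $j$. With probability $1-1/(H-1)$ the agent moves to a uniformly random waiting state. Otherwise it \emph{exits}: an edge $e=(u,u')$ is drawn uniformly from $F_j$, and $\tau=a\sigma_{je}$. If $\tau\ne0$, the next state is $(e,u,\tau)$ or $(e,u',-\tau)$ with equal probability. If $\tau=0$, it is uniform among the four final states of $e$. The size of this MDP is polynomial in $|E|$.

\emph{Its parameters.} The expected number of remaining steps is $H$ from a waiting state and $1$ from a final state. Under the uniform behaviour, $m_\mu=Hd_\mu$ and $d_\mu$ is constant on the waiting states, so $\ivec$ has the required form. Every policy $\pi$ has $m_\pi=m_\mu$ on the waiting states. Since $\pi\le2\mu$, it has $m_\pi\le2m_\mu$ on the final states. Hence $\kappa=4$.

A given final state is entered with probability at most $1/(2\Delta(H-1))$, so
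\[
\sum_{s'}\max_{s,a}\Pg(s,a,s')\le1+\frac{2|E|}{\Delta(H-1)} .
\]
If $\Delta=|E|$, this is at most $3\le C$. Otherwise $\Delta\ge\xi^2/(2^{11}\eps^2)$. Since $(C-1)(H-1)\ge CH/4$, our choice of $n$ gives $\Delta(C-1)(H-1)\ge2|E|$, and the sum is again at most $C$. Thus Assumption~\ref{as:density} holds.

\emph{Its objective.} For an aliased policy, let $b_j\in[-1,1]$ be the mean action in waiting state $j$, and let $x_u\in[-1,1]$ be the mean action at feature $u$. For $e=(u,u')$ write $y_e(x)=(x_u-x_{u'})/2$. Given $e$ and $\tau$, the expected reward is $(1+\tau y_e(x))/2$. The waiting state from which the agent exits is uniform, so
\begin{equation}\label{eq:objective}
J_\mu=\frac12+\frac1M\sum_{j=1}^Mb_j\,Y_j(x),\qquad Y_j(x)=\frac1{2\Delta}\sum_{e\in F_j}\sigma_{je}\,y_e(x).
\end{equation}

Let $x$ be a sign vector whose cut has $\ell$ edges. Then $y_e(x)=\pm1$ on the cut and $y_e(x)=0$ elsewhere, so by symmetry $\E|Y_j(x)|$ depends only on $\ell$. To describe it, let $S_l$ be a sum of $l$ independent copies of $\sigma_{je}$. For $0\le\ell\le|E|$, let $\psi(\ell)$ be the expectation of $|S_l|/(2\Delta)$ when $l$ is the number of edges that $F_j$ shares with a fixed set of $\ell$ edges. Then $\E|Y_j(x)|=\psi(\ell)$.

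One more step changes the conditional mean of $|S_l|$ only when $S_l=0$. For $0\le l\le\Delta$, therefore,
\[
\E|S_{l+1}|-\E|S_l|=\frac12\Pr(S_l=0)=\frac12\binom{2l}{l}4^{-l}\ge\frac1{4\sqrt\Delta}.
\]
An edge added to the fixed set lies in $F_j$ with probability $\Delta/|E|$. Hence $\psi(\ell+1)-\psi(\ell)\ge1/(8|E|\sqrt\Delta)$. It follows that $\psi$ is increasing, and that
\begin{equation}\label{eq:gap}
\psi(c)-\psi(\ell)\ge\frac{\xi}{8\sqrt\Delta}\ge4\eps\qquad\text{whenever }\ell\le c-\xi|E| .
\end{equation}

The variables $|Y_j(x)|$ are independent across $j$ and lie in $[0,1/2]$, and there are at most $4^{|E|}$ sign vectors. By Hoeffding's inequality, with probability at least $1-2\cdot4^{|E|}e^{-8M\eps^2}\ge0.99$,
\begin{equation}\label{eq:uniform}
\Big|\frac1M\sum_j|Y_j(x)|-\psi(\mathrm{cut}(x))\Big|\le\eps\qquad\text{for every sign vector }x .
\end{equation}

\emph{The reduction.} Run the supposed algorithm on this MDP. For fixed $b$, the objective \eqref{eq:objective} is affine in $x$, so we can round $x$ to a sign vector without decreasing it. Accept if its cut has more than $c-\xi|E|$ edges. A negative instance is never accepted.

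Consider a positive instance, and suppose that \eqref{eq:uniform} holds and the algorithm succeeds. A cut of at least $c$ edges, with each $b_j$ equal to the sign of $Y_j$, has $J_\mu\ge\frac12+\psi(c)-\eps$. The rounded policy therefore has $J_\mu\ge\frac12+\psi(c)-2\eps$. By \eqref{eq:objective} and \eqref{eq:uniform}, its cut satisfies $\psi(\mathrm{cut}(x))\ge\psi(c)-3\eps$, and by \eqref{eq:gap} we accept. This happens with probability at least $0.65$, which repetition amplifies. The total time is $2^{o(|E|)}$, contradicting Assumption~\ref{as:eth}.
\end{proof}

\section{Algorithm Details}\label{app:algorithm}

For a weighting $w$ of the form \eqref{eq:weighting} and functions $f,f'$ on $\States\times\Actions$, let
\[
\langle f,f'\rangle=\frac1{2H}\sum_sw(s)\sum_af(s,a)f'(s,a),\qquad\|f\|^2=\langle f,f\rangle .
\]
Then $D_w(\pi,\pis)=2H\langle g_\pi,\pis-\pi\rangle$. The mass of $w$ is at most $H+1\le2H$, so all policies $\pi,\pi'$ satisfy
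\begin{equation}\label{eq:norms}
\|\pi\|^2\le1,\qquad\|\pi-\pi'\|^2\le2,\qquad\|g_\pi\|^2\le|\Actions|,\qquad0\le\langle g_\pi,\pi'\rangle\le1 .
\end{equation}
The actor in Algorithm~\ref{alg:acre} is the online conditional gradient method of \citet{hazan2012}, applied in this inner product. We include a short analysis and make no attempt to optimize its polynomial factors.

\begin{algorithm}[h]
\caption{Actor-Critic with Random Emphasis}\label{alg:acre}
\begin{algorithmic}[1]
\State Set $\eta=\eps/4$, $\alpha=\eps^2/(1024H^2|\Actions|)$ and $T=\lceil\alpha^{-3}\rceil$
\For{each of $L$ runs}
\State Draw anchors and counts, which define $w$ by \eqref{eq:weighting}; choose any $\pi_1\in\Pi$
\For{$t=1,\dots,T$}
\State Let $y_t=\alpha^2\sum_{\tau\le t}g_{\pi_\tau}-\pi_t$
\State Use the classifier to find $u_t\in\Pi$ with $\langle y_t,u_t\rangle\ge\sup_{\pi\in\Pi}\langle y_t,\pi\rangle-\alpha$\label{line:classify}
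\State Estimate $J_\mu(\pi_t)$ to within $\eps/8$\label{line:evaluate}
\State $\pi_{t+1}\gets(1-\alpha)\pi_t+\alpha u_t$
\EndFor
\EndFor
\State \Return the policy with the largest estimate
\end{algorithmic}
\end{algorithm}

\subsection{The Regret of the Actor}

\begin{proposition}\label{prop:regret}
If line~\ref{line:classify} succeeds throughout a run, then $\frac1T\sum_{t=1}^TD_w(\pi_t,\pis)\le\eps/4$ for every $\pis\in\conv(\Pi)$.
\end{proposition}

\begin{proof}
Write $g_t=g_{\pi_t}$ and $\Phi_t(\pi)=\alpha^2\sum_{\tau\le t}\langle g_\tau,\pi\rangle-\frac12\|\pi\|^2$. Let $\bar\pi_t$ maximize $\Phi_t$ over the closure of $\conv(\Pi)$, and let $e_t=\Phi_t(\bar\pi_t)-\Phi_t(\pi_t)$. The gradient of $\Phi_t$ at $\pi_t$ is $y_t$. Line~\ref{line:classify} and concavity give $\langle y_t,u_t-\pi_t\rangle\ge\langle y_t,\bar\pi_t-\pi_t\rangle-\alpha\ge e_t-\alpha$. By \eqref{eq:norms},
\[
\Phi_t(\pi_{t+1})=\Phi_t(\pi_t)+\alpha\langle y_t,u_t-\pi_t\rangle-\frac{\alpha^2}{2}\|u_t-\pi_t\|^2\ge\Phi_t(\pi_t)+\alpha e_t-2\alpha^2 .
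\]
On policies, $\Phi_{t+1}-\Phi_t$ takes values in $[0,\alpha^2]$, so $e_{t+1}\le(1-\alpha)e_t+3\alpha^2$. Since $e_1\le1$, induction gives $e_t\le(1-\alpha)^{t-1}+3\alpha$. The average of $e_t$ over the run is therefore at most $4\alpha$. Optimality of $\bar\pi_t$ gives $\|\bar\pi_t-\pi_t\|^2\le2e_t$, and hence
\[
\frac1T\sum_t\langle g_t,\bar\pi_t-\pi_t\rangle\le\sqrt{8|\Actions|\alpha}.
\]

Next, $\Phi_t(\bar\pi_t)-\Phi_{t-1}(\bar\pi_{t-1})\le\Phi_t(\bar\pi_t)-\Phi_{t-1}(\bar\pi_t)=\alpha^2\langle g_t,\bar\pi_t\rangle$. Sum over $t$, and use $\Phi_0\le0$ together with $\Phi_T(\bar\pi_T)\ge\alpha^2\sum_t\langle g_t,\pis\rangle-\frac12$. This gives
\[
\frac1T\sum_t\langle g_t,\pis-\bar\pi_t\rangle\le\frac1{2\alpha^2T}\le\frac\alpha2 .
\]
The two bounds add up to at most $4\sqrt{|\Actions|\alpha}=\eps/(8H)$. Multiplying by $2H$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:acre}}

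\begin{proof}
We first implement lines~\ref{line:classify} and~\ref{line:evaluate} with the simulator. The vector $f=(\mathbf I-\Pmat_\pi)^{-1}\one$ satisfies $\one\le f\le H\one$ and $\Pmat_\pi f=f-\one\le(1-1/H)f$. Hence $\Pmat_\pi^l\one\le H(1-1/H)^l\one$. A return truncated after $O(H\log(H/\alpha))$ steps therefore lies in $[0,1]$ and has bias at most $\alpha^2/16$. Averaging such returns from $s\sim\ivec$ implements line~\ref{line:evaluate}, by Hoeffding's inequality.

An example for the classifier is generated as follows. With probability $1/(2H)$, draw $s$ from $\ivec$. For each $j$, with probability $n_j/(2N)$, restart at $s_j$, take $a_j$, and keep the next state $s$ with probability $\gamma(s_j,a_j,s)$. Each state $s$ is obtained with probability $w(s)/(2H)$. If no state is obtained, output any state with label zero. Otherwise output $s$ with the label
\[
\hat y(a)=\alpha^2\sum_{\tau\le t}(1-\eta G_\tau)G_{\tau,a}-\pi_t(s,a),
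\]
where $G_\tau$ and $G_{\tau,a}$ are independent truncated returns of $\pi_\tau$ from $s$ and from $(s,a)$.

Because $\alpha^2T\le2/\alpha$, the label lies in $[-2/\alpha,2/\alpha]$ and its mean is within $\alpha/4$ of $y_t(s,a)$. Scale the labels by $\alpha/2$ and call the classifier with $\zeta=\alpha^2/4$. In the original scale the classifier loses at most $\alpha/2$, and the bias loses at most $\alpha/2$. This implements line~\ref{line:classify}.

Give each of the $2LT$ classifications and evaluations failure probability $\delta/(4LT)$, which is within the stated budget of simulator steps. By Theorem~\ref{thm:random}, the probability that no run has an accurate weighting is at most $(1-p)^L\le\delta/2$. So with probability at least $1-\delta$, nothing fails and some run has an accurate weighting. In that run, \eqref{eq:accurate} and Proposition~\ref{prop:regret} give
\[
\frac1T\sum_{t=1}^TJ_\mu(\pi_t)\ge J_\mu(\pis)-\frac{3\eps}4 .
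\]
Some iterate is at least as good as this average. Choosing by estimates that are accurate to $\eps/8$ loses at most a further $\eps/4$.
\end{proof}

\end{document}
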